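\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\sg}[1]{\left\lceil #1\right\rfloor}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\title{MIMO Super-Twisting Controller built from a robust linear compensator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous MIMO Super-Twisting controller is developed for integrator chains of arbitrary vector relative degree. The control matrix has an uncertain left factor, which is either constant in a compact set or varies arbitrarily in a compact convex set. Any linear time-invariant compensator that robustly stabilizes the integrator with this uncertain gain is converted into a dynamic state feedback with a continuous control signal. For a sufficiently large gain, this feedback gives global finite-time stability in spite of Lipschitz input perturbations. For a constant factor it suffices that no eigenvalue lies on the closed negative real axis, and on convex or star-shaped sets mere regularity is necessary and sufficient. In the uncalibrated camera benchmark, where a passivity-based condition allows $45^\circ$ and quasi-definiteness allows $90^\circ$, any bound below $180^\circ$ on the constant angle is admissible. Conditions under which no additional controller states are needed are also given.
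\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{or} a scalar plant of relative degree one, the Super-Twisting algorithm \cite{Lev93} removes a Lipschitz perturbation exactly, in finite time, and with a continuous control signal. An uncertain constant control coefficient causes no difficulty, as long as its sign and its bounds are known. For MIMO plants it is much less clear which uncertain control matrices can be tolerated.

\cite{NagEdw14} introduces the unit-vector MIMO algorithm, for a known control matrix. \cite{VidNun16} admits an uncertain symmetric positive definite matrix, and \cite{KeiNun19} shows how easily asymmetry destroys stability. \cite{MorRio22} allows time and state dependence, provided that the symmetric part is positive definite. For constant matrices in a polytope, \cite{GerNun24,GerNun25} give sufficient conditions in the form of LMIs, which have recently been made less conservative in \cite{NunHsu26}. Higher relative degrees are treated in \cite{KamCha14,MerMor20} for one input, and in \cite{MerMor21} for a known control matrix.

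Our starting point is the work of Garc\'{i}a-Mathey and Moreno \cite{GarMor22}. They study a homogeneous family of controllers, ranging from a linear PI law to the Super-Twisting algorithm, for plants of relative degree one with control matrix $\Upsilon G_0(t,x)$. Their main theorem asserts that stabilizing gains exist if $\Upsilon$ is \emph{constant} and lies in a matrix interval whose boundary matrix is an \emph{M-matrix}.

In this paper we obtain the conclusions of that theorem, for \emph{every vector relative degree}, assuming only that \emph{some linear time-invariant controller robustly stabilizes $\dot s=\Upsilon u$}. The hypothesis cannot be weakened for the family as a whole, since the family has a linear member. The controller contains the states of the linear compensator and one further scalar state. For constant $\Upsilon$ in a compact set the hypothesis holds as soon as \emph{no eigenvalue is real and nonpositive}. This covers, after normalization, every polytope of regular matrices. It also covers sets containing both $\Upsilon$ and $-\Upsilon$, which satisfy none of the conditions mentioned above. We also show that the controller of \cite{GarMor22}, with no added states, works under diagonal stability, and under the M-matrix condition with an \emph{arbitrarily varying} $\Upsilon$. Throughout, the perturbation is assumed to be Lipschitz when referred to the input.

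Several ingredients are borrowed. A scalar factor in a linear feedback acts as a change of time, as in the analysis of unit-vector control \cite{Bai93}. Dynamically updated scalings are used in \cite{AndPra09}, and linear feedbacks are upgraded to homogeneous ones in \cite{Pol20}. We combine contractivity of homogeneous inclusions \cite{Lev05} with a separation of time scales (see \cite{Kha02}, and \cite{MenEfi23} for homogeneous systems). The main new step is the scaling dynamics in \eqref{eq:Dynamic}, together with Lemma \ref{lem:Dynamic}. It makes the proportional action behave linearly around an unknown operating point, while preserving homogeneity.

\subsection{Notation and preliminaries}

A square matrix $A$ is \emph{positive quasi-definite} if $A+A^T>0$. It is an \emph{M-matrix} if its off-diagonal entries are nonpositive and its eigenvalues have positive real parts; then $A^{-1}$ has nonnegative entries \cite{BerPle94}. A set is \emph{star-shaped} about one of its points if it contains the segments from that point to all the others. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\mathbf 1=(1,\dots,1)^T$. The signed power $\sg{x}^p=|x|^p\,\mathrm{sign}(x)$ acts on each component, with $\sg{0}^0=[-1,1]$. Our statements hold for all solutions of the resulting differential inclusions, and hence for all Filippov solutions \cite{Fil88}.

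Given weights $r_i>0$, let $\Lambda_\epsilon=\mathrm{diag}(\epsilon^{r_i})$ and $N(X)=\max_i|X_i|^{1/r_i}$. A function $V$ is homogeneous of degree $p$ if $V(\Lambda_\epsilon X)=\epsilon^pV(X)$ for all $\epsilon>0$. A possibly set-valued field $F$ is homogeneous of degree $l$ if $F(\Lambda_\epsilon X)=\epsilon^l\Lambda_\epsilon F(X)$. A solution is called \emph{past-bounded} if it is defined and bounded on $(-\infty,0]$.

\section{Problem formulation and proposed solution}

The plant consists of $m$ chains of integrators, $\dot x_{i,j}=x_{i,j+1}$ for $1\le j<n_i$. We write its state as $x=(\xi,y)$, where $y=(x_{1,n_1},\dots,x_{m,n_m})^T$ and $\xi$ collects the remaining coordinates. The dynamics are
\begin{equation}
\dot\xi=f(\xi,y),\qquad \dot y=\Upsilon\,\bigl(G_0(t,x)u+d(t)\bigr),\qquad \|\dot d\|\le C, \label{eq:Plant}
\end{equation}
where the linear map $f$ describes the chains, $u\in\R^m$, and $d$ is Lipschitz. The matrix $G_0$ is known, continuous and regular. The uncertain factor $\Upsilon$ takes values in a known compact set $\cU\subset\R^{m\times m}$. We consider two classes of \emph{admissible} signals:
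\begin{itemize}
\item \emph{Constant case:} $\Upsilon$ is any constant element of $\cU$.
\item \emph{Varying case:} $\cU$ is convex and $\Upsilon(t)\in\cU$ is any measurable function. This includes a continuous $\Upsilon(t,x)$, evaluated along the solution.
\end{itemize}

In \cite{GarMor22} all $n_i=1$, $\Upsilon$ is constant, and $\cU$ is the interval
\begin{equation}
\upsilon_{ii}\ge\underline\upsilon_{ii}>0,\qquad |\upsilon_{ij}|\le\bar\upsilon_{ij},\qquad i,j=1,\dots,m. \label{eq:Interval}
\end{equation}
Its \emph{boundary matrix} $\mathcal B$ has diagonal entries $\underline\upsilon_{ii}$ and off-diagonal entries $-\bar\upsilon_{ij}$. The perturbation is written there as $\delta=\Upsilon d$. For constant $\Upsilon$ in a compact set of regular matrices, bounding $\dot\delta$ is equivalent to bounding $\dot d$.

The \emph{objective} is to stabilize $x=0$ for all admissible $\Upsilon$ and $d$, by a state feedback that generates a continuous signal $u(t)$.

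\subsection{Proposed control structure}

Fix a degree $l\in[-1,0]$, put
\[
a=\frac{-l}{1-l}\in\left[0,\tfrac12\right],\qquad 1-a=\frac{1}{1-l},
\]
and give $x_{i,j}$ the weight $1-l(n_i-j+1)$. Let $\alpha(\xi)\in\R^m$ be any continuous function, homogeneous of degree $1-l$, such that $\dot\xi=f(\xi,\alpha(\xi))$ has a $C^1$, positive definite and proper Lyapunov function with negative definite derivative. Such a homogeneous feedback exists for every chain of integrators with these weights \cite{AndPra08}. For example, if $n_i=2$ one can take $\alpha_i=-\sg{x_{i,1}}^{(1-l)/(1-2l)}$, and if $n_i=1$ we take $\alpha_i=0$. Define $s=y-\alpha(\xi)$.

The control law is
\begin{equation}
u=kG_0^{-1}(t,x)\cK\,(v-\sigma),\qquad \dot v=-\sg{\sigma}^{1+l}, \label{eq:Control}
\end{equation}
with a scalar $k>0$ and a constant regular matrix $\cK$. The proportional action $\sigma$ is either \emph{static},
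\begin{equation}
\sigma=\sg{s}^{\frac1{1-l}}, \label{eq:Static}
\end{equation}
or \emph{dynamic},
\begin{equation}
\begin{aligned}
\sigma&=R^{-a}(D_cs+C_cq), & \zeta&=(s,q),\\
\dot q&=kR^{-a}(B_cs+A_cq), & R&=\max\{|\varrho|,\|\zeta\|\},\\
\dot\varrho&=k\gamma R^{-a}(\beta\|\zeta\|-\varrho).\qquad
\end{aligned}\label{eq:Dynamic}
\end{equation}
Here $(A_c,B_c,C_c,D_c)$ is a linear compensator with state $q$ (possibly absent), $\varrho\in\R$, and $\beta,\gamma>0$. The right-hand sides are defined as zero when $R=0$. They are continuous because $a<1$, and so $u(t)$ is continuous for every $l$.

With $x_I=v+(k\cK)^{-1}d$ and $\Delta=(k\cK)^{-1}\dot d$, the closed loop consists of
\begin{equation}
\dot\xi=f(\xi,y),\qquad \dot y=k\Upsilon\cK(x_I-\sigma),\qquad \dot x_I=-\sg{\sigma}^{1+l}+\Delta, \label{eq:Closed}
\end{equation}
together with \eqref{eq:Static} or \eqref{eq:Dynamic}. Its state $X$ is $(x,x_I)$ or $(x,x_I,q,\varrho)$, respectively. We give $x_I$ the weight $1$, and $q,\varrho$ the weight $1-l$. Then $\sigma$ has degree $1$, and for $\Delta=0$ the closed loop is homogeneous of degree $l$.

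\begin{rem}
If all $n_i=1$, then \eqref{eq:Control}, \eqref{eq:Static} is the controller of \cite{GarMor22} with $K=B=kG_0^{-1}\cK$ and $K_I=I$. For $l=-1$ it is a Super-Twisting algorithm. The function $\alpha$ is never differentiated and need not be Lipschitz.
\end{rem}

\subsection{Existence conditions for the controller}

We say that a controller \emph{solves the problem} if, globally and uniformly over the admissible $\Upsilon$, the closed loop has the properties considered in \cite[Theorem 1]{GarMor22}:
\begin{enumerate}
\item for $l=-1$, $X=0$ is finite-time stable for all $d$ with $\|\dot d\|\le C$;
\item for $-1<l<0$, $X=0$ is finite-time stable when $d$ is constant;
\item for $l=0$, $X=0$ is exponentially stable when $d$ is constant;
\item for $-1<l\le0$, the system is Input-to-State Stable (ISS) from $\Delta$.
\end{enumerate}

Closing the loop around the uncertain integrator $\dot s=\Upsilon u$ with the linear compensator gives the matrix
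\begin{equation}
\cA(\Upsilon)=\begin{bmatrix}-\Upsilon\cK D_c&-\Upsilon\cK C_c\\ B_c&A_c\end{bmatrix}. \label{eq:A}
\end{equation}
Our main result uses the following conditions.
\begin{itemize}
\item[(H1)] There are a compensator, a regular $\cK$, and constants $c_0\ge1$, $\lambda>0$, such that for every admissible $\Upsilon$ the transition matrix of $\dot\zeta=\cA(\Upsilon)\zeta$ satisfies $\|\Phi(t,t_0)\|\le c_0e^{-\lambda(t-t_0)}$ for $t\ge t_0$.
\item[(H2)] There is a matrix $\cK$ such that no $\Upsilon\cK$, $\Upsilon\in\cU$, has an eigenvalue in $(-\infty,0]$.
\end{itemize}
In the constant case, by compactness, (H1) just says that every $\cA(\Upsilon)$ is Hurwitz.

\begin{thm}\label{thm:Main}
Consider system \eqref{eq:Plant}, in the constant or the varying case.
\begin{enumerate}
\item[(i)] Let (H1) hold, and select $\beta,\gamma$ as in \eqref{eq:BetaGamma} below. For all $n_1,\dots,n_m$, $l\in[-1,0]$, $\alpha$ as above and $C\ge0$, there is $k^*$ such that the controller \eqref{eq:Control}, \eqref{eq:Dynamic} solves the problem for every $k\ge k^*$.
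\item[(ii)] Conversely, (H1) holds if a controller \eqref{eq:Control}, with \eqref{eq:Static} or \eqref{eq:Dynamic}, solves the problem for $l=0$ and $n_1=\dots=n_m=1$.
\item[(iii)] In the constant case, (H2) implies (H1).
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:Star}
In the constant case, let $\cU$ be star-shaped (for instance convex). If all its elements are regular, then for every $l\in[-1,0]$, every relative degree and every $C$, some controller \eqref{eq:Control}, \eqref{eq:Dynamic} solves the problem. Otherwise, no controller of any kind stabilizes the plant for all $\Upsilon\in\cU$.
\end{cor}

The states $q$ and $\varrho$ can be omitted under either of two stronger conditions.
\begin{itemize}
\item[(H3)] There are a matrix $\cK$ and a positive diagonal $P$ such that $P\Upsilon\cK$ is positive quasi-definite for all $\Upsilon\in\cU$. In the constant case $P$ may depend on $\Upsilon$.
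\item[(H4)] $\cU$ is the interval \eqref{eq:Interval}, $\mathcal B$ is an M-matrix, and $\cK=\mathrm{diag}(\mathcal B^{-1}\mathbf 1)$.
\end{itemize}

\begin{thm}\label{thm:Static}
Under (H3) or (H4), in the constant or the varying case, the conclusion of Theorem \ref{thm:Main}(i) holds for the controller \eqref{eq:Control}, \eqref{eq:Static}. Under (H4), with $l=-1$ and all $n_i=1$, it suffices that $k\ge8$ and $k>\|\cK^{-1}\|C$.
\end{thm}

The proofs are given in Section \ref{sec:Stability}. The main theorem of \cite{GarMor22} is the case of Theorem \ref{thm:Static} with (H4), constant $\Upsilon$ and all $n_i=1$.

\subsection{Gain scaling}

For $L>0$, compute $s$ from $x/L$ instead of $x$, and multiply $u$ by $L$. Since $f$ is linear, $x/L$ obeys \eqref{eq:Closed} with $d$ replaced by $d/L$. The scaled controller therefore rejects a perturbation $L$ times larger. The same scaling extends the constant case, and in particular (H2), semiglobally to factors with a bounded rate of change.

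\begin{cor}\label{cor:Slow}
Let $l=-1$, and let (H1) hold in the constant case. Given $C,D\ge0$ and a bounded set of values $(x(0),d(0))$, there are $k$ and $L$ such that the scaled controller \eqref{eq:Control}, \eqref{eq:Dynamic}, with zero initial state, achieves $x\equiv0$ after a finite time for every $D$-Lipschitz signal $\Upsilon(t)\in\cU$.
\end{cor}

\subsection{Gain design}

First choose a compensator satisfying (H1), by any linear method. Under (H2) one can use in each channel the same scalar transfer function, of order $\nu-1$,
\begin{equation}
c(p)=\nu\,\frac{\Pi(p)}{\Pi'(p)}-p,\qquad \Pi(p)=\prod_{j=1}^{\nu}(p+2^j),\qquad
\nu>\frac{4\max|\mu-1|}{\min|1-t+t\mu|}. \label{eq:Comp}
\end{equation}
Here $\mu$ ranges over the eigenvalues of all $\Upsilon\cK$, $\Upsilon\in\cU$, and $t$ over $[0,1]$. The minimum is positive by (H2) and compactness.

Next, with $c_1=\max_{\cU}\|\cA(\Upsilon)\|$, set
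\begin{equation}
\chi=\frac{c_0c_1}{\lambda},\qquad \beta=16c_0\chi^2,\qquad \gamma=\frac{\lambda}{2c_0\beta}. \label{eq:BetaGamma}
\end{equation}
These choices do not depend on $l$, on $C$ or on the relative degree. Once $\alpha$ is selected, only the scalar $k$ remains to be increased.

\subsection{Discussion of the results}

For the intervals \eqref{eq:Interval} the M-matrix condition is exact. Indeed, write $\mathcal B=B_d-B_o$, with $B_d$ its diagonal part. If $\mathcal B$ is not an M-matrix, then $B_d^{-1}B_o$ has a real eigenvalue $\mu\ge1$ \cite{BerPle94}, and $B_d-B_o/\mu$ is a singular element of the interval. The conservatism removed by Theorem \ref{thm:Main} comes from enclosing the true uncertainty in such an interval.

Our proofs do not use the theorem of \cite{GarMor22}. In the arXiv version, which is the one we refer to, the passivity argument needs $P\Upsilon\mathbb B\Gamma^{-1}=K_I^T$, in the notation used there. The Lyapunov equation in its design relations equates only the symmetric parts, and the difference matters. Take $l=0$, a rotation $\Upsilon$ by $0<\theta<45^\circ$, $\mathbb B=K_I=I$ and $\cK=\kappa I$. Those relations hold for every $\kappa>0$, but the poles solve $p^2+e^{\pm i\theta}(\kappa p+1)=0$, and some are unstable for small $\kappa$. Theorem \ref{thm:Static} shows that the existence statement is nevertheless true.

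The results have limitations. Except in the last part of Theorem \ref{thm:Static}, $k^*$ comes from a compactness argument and is not computed. The whole plant state is measured. We do not treat the state-dependent perturbations of \cite{MorRio22}, or the uncertain drift and guaranteed cost of \cite{GerNun25,NunHsu26}.

\section{Example}

The uncalibrated camera problem of \cite{KeiNun19,GarMor22} has $m=2$, $n_1=n_2=1$, and
\[
\Upsilon_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},\qquad|\theta|\le\bar\theta .
\]
The M-matrix condition requires $\bar\theta<45^\circ$. A positive definite symmetric part, as in \cite{MorRio22}, requires $\bar\theta<90^\circ$. In that range (H3) holds on the convex hull, with $P=\cK=I$. Thus the controller of \cite{GarMor22} already tolerates any $\bar\theta<90^\circ$, even if the angle varies arbitrarily.

For $\bar\theta\ge90^\circ$ the set contains two opposite matrices. Every polytope enclosing it contains $0$, and no $\cK$ makes all $-\Upsilon_\theta\cK$ Hurwitz. However, the eigenvalues are $e^{\pm i\theta}$, so (H2) holds with $\cK=I$ for \emph{every} $\bar\theta<180^\circ$. A first-order compensator is enough:
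\[
c(p)=\frac{p+\varepsilon}{\varepsilon p+1},\qquad \varepsilon=\cos(\bar\theta/2).
\]
The eigenvalues of $\cA(\Upsilon_\theta)$ are the roots of $\varepsilon p^2+(1+e^{i\theta})p+\varepsilon e^{i\theta}$ and their conjugates. Substituting $p=e^{i\theta/2}z$ gives $\varepsilon z^2+2\cos(\theta/2)z+\varepsilon=0$, whose roots are real and negative. Hence $\mathrm{Re}\,p=z\cos(\theta/2)<0$. By Theorem \ref{thm:Main}, three added states give exact finite-time convergence for all constant angles in this range.

The full circle is out of reach for homogeneous time-invariant controllers of any order.

\begin{prop}\label{prop:Circle}
Let $\dot x=\Upsilon_\theta U(x,z)$, $\dot z\in Z(x,z)$, with $(x,z)\in\R^n$. Assume that $U$ is continuous, that $Z$ is upper semicontinuous with nonempty compact convex values, and that $F=(U,Z)$ is homogeneous, with equal weights for $x_1$ and $x_2$. Then the origin fails to be asymptotically stable for some constant $\theta$.
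\end{prop}

Schemes that search for the control direction by switching, such as \cite{OliPei10}, lie outside this class.

\section{Stability analysis}\label{sec:Stability}

The proof has three steps. (i) Stability is reduced to the absence of nonzero past-bounded solutions. (ii) For large $k$, this is reduced to a property of an inner loop in which $\xi$ and $x_I$ are frozen. (iii) That property is verified for \eqref{eq:Dynamic} and for \eqref{eq:Static}.

\subsection{Homogeneity and past-bounded solutions}\label{sub:Past}

Fix $\vartheta\in(0,1)$. Let $\Sigma_k$ be the set of closed-loop solutions, on any time interval, for all admissible $\Upsilon$ and all measurable $\Delta$ with
\begin{equation}
\|\Delta\|_\infty\le\vartheta\quad\text{if }l=-1,\qquad \|\Delta\|_\infty\le k^{-1}N(X)^{1+l}\quad\text{if }l>-1. \label{eq:DeltaBound}
\end{equation}
It contains $X\equiv0$, and it is invariant under time shifts and under the dilations $X(t)\mapsto\Lambda_\epsilon X(\epsilon^lt)$.

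We repeatedly pass to the limit as follows. A uniformly bounded sequence in $\Sigma_k$ is equi-Lipschitz, so a subsequence converges locally uniformly. Along a further subsequence the signals $\Upsilon$ converge weakly-$*$ to an admissible signal, since $\cU$ is compact, and convex in the varying case. As $\Upsilon$ multiplies a continuous function of the state, the integrated equations for $\xi,y,q,\varrho$ pass to the limit. The equation for $x_I$, with \eqref{eq:DeltaBound}, is an inclusion with an upper semicontinuous, compact and convex valued right-hand side. For such inclusions, uniform limits of solutions are solutions, and this remains true with vanishing errors in the argument and in the value \cite[\S7]{Fil88}. Hence the limit belongs to $\Sigma_k$.

\begin{lem}\label{lem:Past}
Suppose that zero is the only past-bounded element of $\Sigma_k$. Then there are $M\ge1$ and $T>0$ such that each $X\in\Sigma_k$, with $N_0=N(X(0))$, satisfies
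\begin{equation}
N(X(t))\le MN_0\ \text{ for }t\ge0,\qquad N(X(t))\le\tfrac12N_0\ \text{ for }t\ge TN_0^{-l}. \label{eq:Contract}
\end{equation}
\end{lem}

\begin{proof}
If there is no $M$, there are solutions with $N(X_j(t_j))>jN(X_j(0))$. We may assume that $t_j$ maximizes $N(X_j)$ on $[0,t_j]$. After a dilation and a shift, $X_j$ is defined on an interval $[-T_j,0]$, with
\[
N(X_j)\le1=N(X_j(0)),\qquad N(X_j(-T_j))<1/j .
\]
Along a subsequence $T_j\to T_\infty\le\infty$, and $T_\infty>0$ by the uniform Lipschitz bound. A limit of the $X_j$ is a nonzero bounded solution on $(-T_\infty,0]$. If $T_\infty<\infty$, it tends to zero at $-T_\infty$ and can be continued by zero to the left. In both cases the hypothesis is contradicted.

If there is no $T$, dilation gives solutions with $N(X_j(0))=1$ and $N(X_j(t_j))>1/2$, where $t_j\to\infty$. They satisfy $N\le M$, so a limit of $X_j(t_j+\cdot)$ is nonzero and past-bounded, again a contradiction.
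\end{proof}

The estimates \eqref{eq:Contract} imply properties 1)--4). The first one gives forward completeness and Lyapunov stability. Iterating the second one gives
\[
N(X(t))\le2^{-j}N_0\quad\text{for}\quad t\ge TN_0^{-l}\sum_{i=0}^{j-1}2^{il}.
\]
For $l<0$ this means that $X(t)=0$ for $t\ge TN_0^{-l}/(1-2^l)$, and for $l=0$ it is exponential decay. This proves 2) and 3), and also 1) when $\|\cK^{-1}\|C\le\vartheta k$.

For 4), let $\|\Delta\|_\infty\le\bar\Delta$ and $N_\Delta=(k\bar\Delta)^{1/(1+l)}$. On every interval where $N(X)\ge N_\Delta$ the solution belongs to $\Sigma_k$. It therefore obeys the above decay until $N(X)\le N_\Delta$ for the first time, and it satisfies $N(X)\le MN_\Delta$ afterwards. This is ISS.

\subsection{Reduction to the inner loop}

Let $z=s$ for \eqref{eq:Static} and $z=(s,q,\varrho)$ for \eqref{eq:Dynamic}, so that $\sigma=\sigma(z)$. For a constant $w\in\R^m$, the \emph{inner loop} is
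\begin{equation}
\dot s=\Upsilon\cK(w-\sigma), \label{eq:Inner}
\end{equation}
together with \eqref{eq:Static}, or with \eqref{eq:Dynamic} for $k=1$. We need the following property.
\begin{itemize}
\item[(P)] There is a continuous map $\pi$, with $\pi(0)=0$ and $\sigma(\pi(w))=w$, such that for each $w$ and each admissible $\Upsilon$, every past-bounded solution of the inner loop is $z\equiv\pi(w)$.
\end{itemize}

\begin{lem}\label{lem:Reduction}
If (P) holds, then for all sufficiently large $k$ zero is the only past-bounded element of $\Sigma_k$.
\end{lem}

\begin{proof}
Otherwise there are $k_j\to\infty$ and nonzero past-bounded $X_j\in\Sigma_{k_j}$. After a dilation and a shift, $N(X_j)\le1$ on $(-\infty,0]$ and $N(X_j(0))\ge1/2$. Denote the component $x_I$ of $X_j$ by $w_j$. The derivatives of $\xi_j$ and $w_j$ are bounded uniformly in $j$. We claim that
\begin{equation}
\sup_{t\le0}\|z_j(t)-\pi(w_j(t))\|\to0 . \label{eq:Fast}
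\end{equation}
If not, along a subsequence this norm exceeds some $\epsilon>0$ at times $t_j\le0$. The functions $t\mapsto X_j(t_j+t/k_j)$, $t\le0$, are bounded and equi-Lipschitz. Their components $y,q,\varrho$ satisfy the closed-loop equations with $k=1$, while their components $\xi,x_I$ have derivatives of order $1/k_j$. Pass to a limit. In the limit $\xi=\bar\xi$ and $x_I=\bar w$ are constant, so that $s=y-\alpha(\bar\xi)$ has derivative $\dot y$. Thus $z$ is a past-bounded solution of the inner loop with $\|z(0)-\pi(\bar w)\|\ge\epsilon$. This contradicts (P), and \eqref{eq:Fast} follows.

Now let $(\xi_j,w_j)\to(\xi,w)$ locally uniformly, along a subsequence. By \eqref{eq:Fast} and the continuity of $\sigma$, we have $\sigma(z_j)-w_j\to0$ uniformly. Hence
\[
\dot w\in-\sg{w}^{0}+[-\vartheta,\vartheta]^m\quad\text{if }l=-1,\qquad \dot w=-\sg{w}^{1+l}\quad\text{if }l>-1 .
\]
In either case a nonzero component of $w$ would grow without bound in backward time. So $w\equiv0$, and $z_j\to\pi(0)=0$ locally uniformly. Then $y_j\to\alpha(\xi)$, and $\xi$ is a past-bounded solution of $\dot\xi=f(\xi,\alpha(\xi))$. If it were nonzero at some time, the Lyapunov function of this system would grow at least linearly in backward time. So $\xi\equiv0$ and $X_j(0)\to0$, contradicting $N(X_j(0))\ge1/2$.
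\end{proof}

By Lemmas \ref{lem:Past} and \ref{lem:Reduction}, a controller with property (P) solves the problem for all large $k$.

\subsection{The dynamic inner loop}

\begin{lem}\label{lem:Dynamic}
Under (H1) and \eqref{eq:BetaGamma}, the inner loop \eqref{eq:Inner}, \eqref{eq:Dynamic} has property (P).
\end{lem}

\begin{proof}
Constant signals are admissible, so each $\cA=\cA(\Upsilon)$ is Hurwitz, with $\|\cA^{-1}\|=\|\int_0^\infty e^{\cA t}dt\|\le c_0/\lambda$ and $\lambda\le c_1$. In particular $\chi\ge1$ and $\gamma\le\lambda/2$. Moreover,
\[
\cA=\begin{bmatrix}-\Upsilon\cK&0\\0&I\end{bmatrix}Q,\qquad Q=\begin{bmatrix}D_c&C_c\\B_c&A_c\end{bmatrix},
\]
so $Q$ is regular. Let $b=Q^{-1}(w,0)$, which does not depend on $\Upsilon$. The inner loop reads
\begin{equation}
\dot\zeta=\cA\,(R^{-a}\zeta-b),\qquad \dot\varrho=\gamma R^{-a}(\beta\|\zeta\|-\varrho). \label{eq:InnerDyn}
\end{equation}
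Define $\pi(w)$ by $\varrho=(\beta\|b\|)^{1-l}$ and $\zeta=\varrho^ab$. This map is continuous and $\pi(0)=0$. For $w\ne0$ we have $\|\zeta\|=\varrho/\beta$ at $\pi(w)$, so $R=\varrho$ and $\sigma=[D_c\ \ C_c]\,b=w$.

Consider a past-bounded solution. Wherever $R>0$, introduce the time $\tau$ by $d\tau=R^{-a}dt$, and denote $d/d\tau$ by a prime:
\begin{equation}
\zeta'=\cA\zeta-R^a\cA b,\qquad \varrho'=\gamma(\beta\|\zeta\|-\varrho). \label{eq:Tau}
\end{equation}
The reparametrized signal $\Upsilon$ is again admissible, so (H1) applies in the time $\tau$.

\emph{Step 0: the case $b=0$.} Suppose that $R(t_1)>0$, and let $(t_0,t_1]$, $t_0\ge-\infty$, be the maximal interval ending at $t_1$ on which $R>0$. By \eqref{eq:Tau}, (H1) and $\gamma<\lambda$, there is a constant $c$ such that
\[
R(t_1)\le c\,R(t)\exp\Bigl(-\gamma\int_t^{t_1}R^{-a}\Bigr),\qquad t_0<t\le t_1 .
\]
Let $t\downarrow t_0$. If $t_0$ is finite, then $R(t)\to0$. Otherwise the integral diverges, because $R$ is bounded. In both cases $R(t_1)=0$, a contradiction. Hence $z\equiv0$. From now on $b\ne0$.

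\emph{Step 1: $R\ge R_0$, where $R_0^{1-a}=\beta\|b\|/(4\chi)$.} The values of $-\cA b$ lie in a compact convex set: one point in the constant case, and an affine image of $\cU$ in the varying case. Its distance from the origin is at least $\lambda\|b\|/c_0=2\gamma\beta\|b\|$. The unit vector $\ell$ towards its nearest point therefore satisfies $-\ell^T\cA b\ge2\gamma\beta\|b\|$ at all times.

Put $\epsilon=1/(4\chi)$ and $g=\varrho+\epsilon\ell^T\zeta$. Using $\gamma\beta=2\epsilon c_1$, and then $\gamma\le c_1$, we obtain from \eqref{eq:InnerDyn}
\[
\dot g\ge R^{-a}\bigl(\epsilon c_1\|\zeta\|-\gamma\varrho\bigr)+2\gamma R_0^{1-a}\ge-\gamma R^{-a}g+2\gamma R_0^{1-a},
\]
where the terms containing $R^{-a}$ are zero when $R=0$. Since $g\le2R$, this yields
\[
\dot g\ge2\gamma\Bigl(R_0^{1-a}-\bigl(\max\{g,0\}/2\bigr)^{1-a}\Bigr).
\]
If $g<2R_0$ at some time, then $g\to-\infty$ in backward time, which is impossible. Thus $R\ge g/2\ge R_0$. In particular $\tau$ ranges over all of $(-\infty,0]$.

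\emph{Step 2: $\|\zeta\|\le\varrho$.} Since the solution is bounded, variation of constants from $-\infty$ gives
\[
\varrho(\tau)=\gamma\beta\int_{-\infty}^\tau e^{-\gamma(\tau-\varsigma)}\|\zeta(\varsigma)\|\,d\varsigma\ge0 ,
\]
and so $\varrho(\varsigma)\le e^{\gamma(\tau-\varsigma)}\varrho(\tau)$ for $\varsigma\le\tau$. By Step 1 and \eqref{eq:BetaGamma},
\[
c_0\|R^a\cA b\|\le c_0c_1\|b\|R_0^{a-1}R=\frac{4\chi^2\lambda}{\beta}R=\frac{\lambda}{4c_0}R .
\]
Variation of constants for $\zeta$, with $R\le\varrho+\|\zeta\|$, now gives
\[
\|\zeta(\tau)\|\le\frac{\lambda}{4c_0}\int_{-\infty}^\tau e^{-\lambda(\tau-\varsigma)}\bigl(\varrho+\|\zeta\|\bigr)d\varsigma
\le\frac{\lambda}{4c_0}\Bigl(\frac1{\lambda-\gamma}+\frac1{\gamma\beta}\Bigr)\varrho(\tau)\le\varrho(\tau),
\]
because $1/(\lambda-\gamma)\le2/\lambda$ and $1/(\gamma\beta)=2c_0/\lambda$. Hence $R=\varrho$.

\emph{Step 3: $z\equiv\pi(w)$.} Set $\eta=\varrho^{-a}\zeta$, $h=\varrho^{1-a}$ and $\varphi=\beta\|\eta\|-h$. These functions are bounded, $\|\eta\|\le h$ by Step 2, and \eqref{eq:Tau} becomes
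\[
\eta'=\cA(\eta-b)-a\gamma\varphi\,\frac{\eta}{h},\qquad h'=(1-a)\gamma\,(\beta\|\eta\|-h).
\]
Let $\bar e=\sup\|\eta-b\|$. By the second equation, $h$ is a weighted mean of the past values of $\beta\|\eta\|$. Thus $\bigl|h-\beta\|b\|\bigr|\le\beta\bar e$ and $|\varphi|\le2\beta\bar e$. The first equation and (H1) then imply
\[
\bar e\le\frac{c_0}{\lambda}\,a\gamma\,2\beta\bar e=a\bar e\le\frac{\bar e}2 .
\]
So $\eta\equiv b$ and $h\equiv\beta\|b\|$, that is, $z\equiv\pi(w)$.
\end{proof}

This proves Theorem \ref{thm:Main}(i).

\subsection{The static inner loop}

For \eqref{eq:Static} take $\pi(w)=\sg{w}^{1-l}$, and write $A=\Upsilon\cK$ and $e=\sigma-w$. The arguments use the two classical tools for diagonal nonlinearities: an integral Lyapunov function and the maximum norm \cite{KasBha00}.

Under (H3), shift the storage function of \cite{GarMor22} to $s^*=\pi(w)$:
\[
W(s)=\sum_{i=1}^mP_{ii}\int_{s_i^*}^{s_i}\bigl(\sg{\varsigma}^{1-a}-w_i\bigr)\,d\varsigma .
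\]
It is $C^1$ and positive for $s\ne s^*$. Along \eqref{eq:Inner}, $\dot W=-e^TPAe\le-c\|e\|^2$ for some $c>0$. If a past-bounded solution has $s(t_1)\ne s^*$, then for $t\le t_1$ it stays in a compact set that excludes $s^*$. There $\|e\|$ is bounded away from zero, so $W$ is unbounded in backward time. This contradiction proves (P).

Under (H4), $\cK$ is positive diagonal and $A_{ii}-\sum_{j\ne i}|A_{ij}|\ge(\mathcal B\cK\mathbf 1)_i=1$. Property (P) is the case $k=1$, $\omega=0$ of the next lemma.

\begin{lem}\label{lem:Max}
Assume (H4). Let $s,w$ be bounded and Lipschitz on $(-\infty,0]$, with $\dot s=-kAe$, $\|\dot w\|_\infty\le\omega$, and $\|\sigma\|_\infty\le\bar\sigma$ for some $\bar\sigma>0$. Then $\bar e=\sup\|e\|_\infty$ satisfies $k\bar e\le(1-l)\bar\sigma^{-l}\omega$.
\end{lem}

\begin{proof}
On $[-\bar\sigma,\bar\sigma]$ the map $\sigma_i\mapsto s_i=\sg{\sigma_i}^{1-l}$ is increasing, with Lipschitz constant $c=(1-l)\bar\sigma^{-l}$. Suppose that $k\bar e>c\omega$. For a sufficiently small $\epsilon>0$, diagonal dominance gives
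\[
e_i\ge\bar e-\epsilon\quad\Longrightarrow\quad\dot s_i\le-k(\bar e-\epsilon A_{ii})\le-c(\omega+\epsilon).
\]
On any interval $[t_1,t_2]$ where $e_i\ge\bar e-\epsilon$, it follows that $\sigma_i(t_1)-\sigma_i(t_2)\ge(\omega+\epsilon)(t_2-t_1)$, and so $e_i(t_1)-e_i(t_2)\ge\epsilon(t_2-t_1)$. After changing the signs of $s$ and $w$ if necessary, there are $i$ and $t_2$ with $e_i(t_2)>\bar e-\epsilon$. Backward from $t_2$, $e_i$ stays above $\bar e-\epsilon$ and grows at least linearly, a contradiction.
\end{proof}

It remains to prove the explicit bound in Theorem \ref{thm:Static}. Let $l=-1$, all $n_i=1$ and $k\ge8$, and choose $\vartheta\in(0,1)$ with $\|\cK^{-1}\|C\le\vartheta k$. Take a past-bounded element of $\Sigma_k$ and put $w=x_I$. If $|w_i|>\bar e$, then $\sigma_i$ has the sign of $w_i$, so $|w_i|$ grows in backward time at rate at least $1-\vartheta$. This is impossible, so $\|w\|_\infty\le\bar e$ and $\|\sigma\|_\infty\le2\bar e$. If $\bar e>0$, Lemma \ref{lem:Max} with $\omega=1+\vartheta$ and $\bar\sigma=2\bar e$ gives $k\le4(1+\vartheta)<8$. Hence $\bar e=0$, the solution is zero, and Lemma \ref{lem:Past} applies. Theorem \ref{thm:Static} is proved.

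\subsection{Feasibility and necessity of condition (H1)}

\begin{lem}\label{lem:Comp}
Under (H2), $m$ copies of the compensator \eqref{eq:Comp} make $\cA(\Upsilon)$ Hurwitz for all $\Upsilon\in\cU$.
\end{lem}

\begin{proof}
The polynomial $\nu\Pi-p\Pi'$ has degree at most $\nu-1$. So $c$ is proper, and it has a realization with characteristic polynomial $\Pi'/\nu$. Put
\[
\Theta(p)=1-\frac{p\,\Pi'(p)}{\nu\,\Pi(p)}=\frac1\nu\sum_{j=1}^\nu\frac{2^j}{p+2^j}.
\]
If $\mu_1,\dots,\mu_m$ are the eigenvalues of $\Upsilon\cK$, a Schur complement in \eqref{eq:A} gives
\[
\det(pI-\cA)=(\Pi'/\nu)^m\det\bigl(pI+c\,\Upsilon\cK\bigr)=\Pi^m\prod_{i=1}^m(1-\Theta+\Theta\mu_i).
\]
Let $\mathrm{Re}\,p\ge0$. Then $\Pi(p)\ne0$ and $t=\mathrm{Re}\,\Theta(p)\in[0,1]$. We have $\Theta(0)=1$, and for $p\ne0$,
\[
|\mathrm{Im}\,\Theta(p)|\le\frac1\nu\sum_{j=1}^\nu\frac{2^j|p|}{|p|^2+4^j}\le\frac1\nu\sum_{j=1}^\nu\min\Bigl\{\frac{|p|}{2^j},\frac{2^j}{|p|}\Bigr\}\le\frac4\nu ,
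\]
by summing two geometric series. Therefore $|1-\Theta+\Theta\mu_i|\ge|1-t+t\mu_i|-4|\mu_i-1|/\nu>0$.
\end{proof}

This proves Theorem \ref{thm:Main}(iii). The lemma is an explicit instance of the classical fact that minimum-phase plants admit very large gain and phase margins \cite[Ch.~11]{DoyFra92}.

For Theorem \ref{thm:Main}(ii), note that $a=0$ when $l=0$, so $\varrho$ does not act on the other states. With $d=0$ and all $n_i=1$, the map from $s$ to $G_0u$ is a linear time-invariant compensator with state $v$ or $(q,v)$. Property 3) is then (H1) for this compensator.

\begin{proof}[Proof of Corollary \ref{cor:Star}]
Let $\cU$ be star-shaped about $\Upsilon_0$, with all its elements regular, and take $\cK=\Upsilon_0^{-1}$. If $\Upsilon\cK$ had an eigenvalue $\mu\le0$, then $(1-t)\Upsilon_0+t\Upsilon\in\cU$ would be singular for $t=1/(1-\mu)$. So (H2) holds. On the other hand, if $\ell^T\Upsilon=0$ for some $\ell\ne0$, then $\ell^Ty$ is constant for every control.
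\end{proof}

\subsection{Lipschitz factors and the full circle of rotations}

\begin{proof}[Proof of Corollary \ref{cor:Slow}]
Fix $k$, $M$ and $T$ as in Lemmas \ref{lem:Past} and \ref{lem:Reduction} for the constant case, and let $\|\Delta\|_\infty\le\vartheta$. There is $\epsilon>0$ such that, for all $\epsilon$-Lipschitz signals in $\cU$, $N(X(0))\le1$ implies $N(X)<2M$ on $[0,T]$ and $N(X(T))\le3/4$. Otherwise, let $\epsilon\to0$ and take a limit of offending solutions, stopped if $N$ reaches $2M$. The limit has a constant $\Upsilon$ and violates \eqref{eq:Contract}.

The dilation by $1/N_0$ turns a $D$-Lipschitz signal into a $DN_0$-Lipschitz one. So, if $N(X(0))\le N_0$ and $DN_0\le\epsilon$, then $N(X)\le2MN_0$ on $[0,TN_0]$ and $N(X(TN_0))\le\frac34N_0$. By iteration, $X$ reaches zero by the time $4TN_0$. It stays there, since the same estimates can then be repeated with any fixed small $N_0$. Finally, for large $L$ the scaled initial state satisfies $DN(X(0))\le\epsilon$, and $\|\Delta\|_\infty\le\|\cK^{-1}\|C/(kL)\le\vartheta$.
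\end{proof}

The last proof is a parametric homotopy obstruction, in the spirit of \cite{Cor90,Kva25}.

\begin{proof}[Proof of Proposition \ref{prop:Circle}]
Write the system as $\dot X\in Q_\theta F(X)$, with $Q_\theta=\mathrm{diag}(\Upsilon_\theta,I)$, and suppose it is asymptotically stable for every $\theta$. Let $l$ be its degree and $E=\mathrm{diag}(r_i)$. Then
\begin{equation}
cEX\notin Q_\theta F(X)\qquad\text{for all }\theta,\ c\ge0,\ X\in S^{n-1}. \label{eq:NoRay}
\end{equation}
Otherwise $\Lambda_{\epsilon(t)}X$, with $\dot\epsilon=c\epsilon^{1+l}$ and arbitrarily small $\epsilon(0)>0$, would be a solution that does not tend to zero.

The graph of $F$ over $S^{n-1}$ is compact. By the approximate selection theorem \cite[Ch.~1]{AubCel84}, each of its neighborhoods contains the graph of a continuous map $\phi$. We can thus choose $\phi$ satisfying \eqref{eq:NoRay} in place of $F$. Linear interpolation to $-EX$, and then to $-X$, shows that $(\theta,X)\mapsto Q_\theta\phi(X)$ is homotopic in $\R^n\setminus\{0\}$ to $(\theta,X)\mapsto-X$. Taking $\theta=0$, $\phi$ is homotopic to $-\mathrm{id}$. Hence $(\theta,X)\mapsto Q_\theta X$ and $(\theta,X)\mapsto X$ are homotopic as maps $S^1\times S^{n-1}\to S^{n-1}$.

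The Hopf construction assigns to the homotopy class of such a map an element of $\pi_{n+1}(S^n)$. On loops of rotations it defines the homomorphism $J:\pi_1(SO(n))\to\pi_{n+1}(S^n)$, which is an isomorphism for $n\ge2$ \cite{Whi42}. The loop $\theta\mapsto Q_\theta$ would therefore be trivial in $\pi_1(SO(n))$. But it generates this nontrivial group.
\end{proof}

\end{document}
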